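# Reducing Reinforcement Learning to Bandits for Arbitrary Transition Models: A Composition Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) whose transitions come from an arbitrary model class, such as the multinomial logit (MNL) model. Every class has a one-step bandit problem. Li et al. (2024) embed logistic bandits into MNL mixture MDPs, and we ask the converse: how much harder than its bandit problem can RL be? Suppose the bandit problem needs $N(\epsilon)$ rounds to reach average regret $\epsilon$. With no structural or covering assumption, we prove that RL with horizon $H$ needs at most
$$N\Big(\frac{\epsilon}{20H^3\,N(\epsilon/8H^2)}\Big)$$
episodes. The composition of $N$ with itself is unavoidable. At fixed horizon and accuracy, bandit regret $\sqrt{dT}$ guarantees learning within $O(d^3)$ episodes, and some class with bandit regret $\widetilde O(\sqrt{dT})$ forces linear regret for $d^3/8$ episodes of length three. For deterministic learners the composition disappears, and we characterize their minimax RL regret by a bandit problem, up to universal constants, for every class. As an application, a softmax model with a threshold logit has minimax regret $\widetilde\Theta(H^2\sqrt K)$, so the familiar $H^{3/2}$ rate fails for nonlinear logits.

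## 1 Introduction

Guarantees for model-based RL with function approximation have mostly followed guarantees for bandits. Linear mixture MDPs build on linear bandits (Ayoub et al., 2020; Zhou et al., 2021), and MNL mixture MDPs (Hwang and Oh, 2023) build on logistic bandits. Each transfer has needed a new analysis.

The work of Li et al. (2024) shows both sides of this relation. For their $\widetilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$ regret bound, where $d$ is the feature dimension, $K$ the number of episodes and $\kappa$ a curvature constant, they argue that bandit methods do not carry over directly and design dedicated algorithms. For their lower bound, they show that one MDP contains $H/2$ logistic bandits. They leave the dependence on $H$ open, pointing to the lack of structure in the value functions. This suggests a question that concerns every transition model:

> *Does a bandit algorithm for a model class always yield an RL algorithm for that class, and at what cost?*

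**Table 1.** Relations between RL and one-step problems.

| Reference | Transition model | One-step problem | Result |
|---|---|---|---|
| Li et al. (2024) | MNL | logistic bandit | RL is at least as hard |
| Li et al. (2008) | any | accurate prediction with abstention | sample complexity bound |
| Kash et al. (2024) | tabular, ergodic | slowly changing bandit learner | regret bound |
| Theorems 1 and 3 | any | any bandit learner | composition law, nearly tight at fixed $H,\epsilon$ |
| Theorems 2 and 4 | any | any deterministic bandit learner | equivalence up to universal constants |

The answer is yes, and the cost depends on whether the bandit algorithm randomizes. Our contributions are the following.

- **A reduction for every class.** We turn any bandit learner into an RL learner by letting copies of it trade states at market prices. Hence RL is polynomially learnable if and only if its bandit problem is. If $N(\epsilon)\le d\epsilon^{-\alpha}$, then $O(d^{\alpha+1}\epsilon^{-\alpha^2-\alpha})$ episodes suffice at fixed horizon.
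- **A separation.** For each $\alpha\ge2$, such classes can require $\widetilde\Omega(d^{\alpha+1}\epsilon^{-\alpha^2+\alpha})$ episodes with $H=3$. Thus RL can be polynomially harder than its bandit problem. The power of $d$ is exact. The power of $1/\epsilon$ is determined only to within $\alpha^2\pm\alpha$.
- **An equivalence for deterministic learners.** An ascending auction extracts value estimates from any deterministic bandit learner. The resulting bound is optimal among deterministic learners up to a universal constant, for every class and all $K\ge H\ge2$.

**Organization.** Section 2 discusses related work and Section 3 gives the setup. Sections 4 and 5 present the two reductions, Section 6 the lower bounds, and Section 7 concludes. All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\mathrm{TV}$ for total variation distance. The notation $\lesssim$ hides universal constants, and a tilde also hides logarithmic factors.

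## 2 Related Work

**RL with MNL Function Approximation.** After Hwang and Oh (2023) and Li et al. (2024), Park et al. (2024) proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound. Boudart et al. (2026) obtained variance-dependent upper and lower bounds. These arguments use the form of the logistic loss, whereas ours use no property of the model.

**Reductions for RL.** Tabular RL nearly matches contextual bandit rates (Zhang et al., 2021), by a direct analysis. Earlier reductions need more than a bandit regret bound. Li et al. (2008) need a predictor that is accurate whenever it answers. Cheng et al. (2020) use a generative model, and Kash et al. (2024) assume ergodicity and fast mixing. The decision-estimation coefficient (Foster et al., 2021) applies to general classes, but its upper and lower bounds differ by an estimation term such as the log-cardinality of the class. No such term appears here.

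**Technical Tools.** Values as prices go back to the linear program for MDPs (Manne, 1960). Economies of learning agents were studied by Baum (1999) and Chang et al. (2020). Our auction follows Demange et al. (1986), without assuming a rational buyer. Our estimator uses forecast hedging (Foster and Hart, 2021), and the variance argument follows Azar et al. (2017). Outcomes that name the parameter, and can be hidden by deleting a little probability mass, appear in Ben-David et al. (2023). The threshold example adapts ideas from apple tasting (Helmbold et al., 2000; Chase and Mehalel, 2024).

## 3 Problem Setup

**Definition 1 (Model class).** A model class consists of a parameter set $\Theta$, a set $\mathcal X$ of *experiments*, a finite outcome set $\mathcal Y_x$ for each $x\in\mathcal X$, and distributions $P_\theta(\cdot\mid x)$ on $\mathcal Y_x$. We include a trivial experiment with a single outcome.

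In the MNL model, an experiment is the list $(\phi_y)_y$ of features of the reachable states, and $P_\theta(y\mid x)\propto\exp(\phi_y^\top\theta)$. Linear mixtures and softmax networks are other examples.

**Inhomogeneous, Episodic MDPs.** A *layout* specifies finite state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, finite action sets, rewards $r_h(s,a)\in[0,1]$ and experiments $x_h(s,a)$. The outcomes of $x_h(s,a)$ are identified with distinct states of $\mathcal S_{h+1}$. Unknown parameters $\theta_1,\dots,\theta_H\in\Theta$ then define the transitions
$$\mathbb P_h(\cdot\mid s,a)=P_{\theta_h}(\cdot\mid x_h(s,a)).$$

**Learning Protocol.** The parameters are fixed. In episode $k$, an adversary presents a layout, and the learner chooses a policy $\pi_k$ and observes its trajectory. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$
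Let $\mathsf R(H,K)$ be its minimax value.

**Remark 1.** Our upper bounds cover any single finite MDP with arbitrary initial states, as in Li et al. (2024). Each lower bound uses finitely many layouts. It therefore holds for one finite MDP, their disjoint union, with adversarial initial states.

**Definition 2 (Bandit problem).** An *arm* is a pair $(x,f)$ with $f:\mathcal Y_x\to[-1,1]$, and its mean is $\sum_yP_\theta(y\mid x)f(y)$. In each round the adversary presents a finite *menu* of arms. The learner picks an arm, observes $y\sim P_\theta(\cdot\mid x)$ and earns $Y=f(y)$. The *gap* of the round is the largest mean in the menu minus the chosen mean. The regret is the expected sum of gaps, and $\mathsf B(T)$ is its minimax value over $T$ rounds.

The trivial arm with payoff zero is called *pass*. A bandit learner maps its transcript and the current menu to a distribution on that menu. In both problems, the adversary may use the parameters, the past and private randomness, but not the learner's current draw. A superscript $\det$ restricts a minimax value to learners that use no randomness, including in their policies.

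The sample complexities of the two problems are
$$N(\epsilon)=\min\{T\ge1:\mathsf B(T)\le\epsilon T\},\qquad N_H(\epsilon)=\min\{K\ge1:\mathsf R(H,K)\le\epsilon K\}.$$
A bandit round is a two-step episode with final reward $(1+f(y))/2$. Hence $N(2\epsilon)\le N_H(\epsilon)$ for $H\ge2$.

## 4 Reduction to Arbitrary Bandit Algorithms

A bandit learner chooses its own experiment, while an RL learner must act in the state it reaches. We set prices so that the states a bandit learner wants are the states that arrive.

Each stage has two bandit learners. The *estimator* has regret at most $\rho_K$ over $K$ rounds. The *trader* has regret at most $\rho_T$ over $T\le K$ rounds and is restarted every $T$ episodes. Fix a precision $\eta\in(0,1]$.

### 4.1 Transition Estimation

For an experiment $x$ and a distribution $p$ on $\mathcal Y_x$, consider the menu of bets
$$\mathcal M(x,p)=\{(x,\mathbf 1_A-p(A)):A\subseteq\mathcal Y_x\}.$$
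Let $g(p)\in[0,1]^{\mathcal Y_x}$ be the expectation of $\mathbf 1_A$ under the estimator's choice from this menu. Without updating the estimator, run exponential weights on $\mathcal Y_x$ with gain vector $g(p^j)$ at iterate $p^j$. After sufficiently many steps $J'$,
$$\frac1{J'}\sum_{j=1}^{J'}\langle P-p^j,g(p^j)\rangle\le\eta\quad\text{for every distribution }P.\tag{1}$$

The estimate $\widehat P_{k,h}(\cdot\mid x)$ is the average of the $p^j$. When $x$ is executed, we draw $j$ uniformly, let the estimator choose from $\mathcal M(x,p^j)$, and give it the observed outcome.

**Lemma 1.** For each $h$, the executed experiments $x_{k,h}$ satisfy
$$\mathbb E\sum_{k=1}^K\mathrm{TV}\big(P_{\theta_h}(\cdot\mid x_{k,h}),\widehat P_{k,h}(\cdot\mid x_{k,h})\big)\le\rho_K+\eta K.$$

### 4.2 Value Function Construction by Market Prices

Fix an episode and let $\widehat{\mathbb P}_h$ be the estimated transitions. Given prices $V_h(s)$, with $V_{H+1}=0$, the menu $\mathcal M_h(V)$ contains pass. For each $(s,a)$ with $V_h(s)\le2(H-h)+1$, it also contains the arm with experiment $x_h(s,a)$ and payoff
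$$s'\mapsto\frac{r_h(s,a)+V_{h+1}(s')-V_h(s)}{2H}.$$
Thus the trader buys a state, collects the reward and sells the next state.

Start from $V^1=0$. Let $q_h^j(s,a)$ be the probability that trader $h$ chooses $(s,a)$ from $\mathcal M_h(V^j)$. Define demand and supply by
$$q^j_h(s)=\sum_aq_h^j(s,a),\qquad\sigma^j_1(s_1)=1,\qquad\sigma^j_{h+1}(s')=\sum_{s,a}q^j_h(s,a)\widehat{\mathbb P}_h(s'\mid s,a).$$
Without updating the traders, iterate
$$V^{j+1}_h(s)=\big(V^j_h(s)+\eta\,(q^j_h(s)-\sigma^j_h(s))\big)_+,\qquad h\in[H],\tag{2}$$
for $J=\lceil2HS/\eta^2\rceil$ steps, where $S$ is the number of states in the layout.

Let $\bar q$ be the average of $q^1,\dots,q^J$. Set $\pi_h(a\mid s)=\bar q_h(s,a)/\bar q_h(s)$, with an arbitrary action when $\bar q_h(s)=0$. Let $\hat\lambda_h$ be the law of $s_h$ under $\pi$ and $\widehat{\mathbb P}$.

**Lemma 2.** All prices satisfy $0\le V^j_h\le2(H-h+1)$, so all payoffs lie in $[-1,1]$. Moreover,
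$$\sum_s\big(\bar q_h(s)-\hat\lambda_h(s)\big)_+\le\eta\ \text{ for every }h,\qquad\frac1J\sum_{j,h,s}V^j_h(s)\big(q^j_h(s)-\sigma^j_h(s)\big)\ge-\eta H.$$

### 4.3 Regret Guarantee

**Algorithm 1 (Market reduction).** In each episode:

1. Compute $\widehat{\mathbb P}$, run (2) and execute $\pi$.
2. Update each estimator as in Section 4.1.
3. For each $h$, *accept* the visited pair $(s_h,a_h)$ with probability $\min\{1,\bar q_h(s_h)/\hat\lambda_h(s_h)\}$. Reject if $\hat\lambda_h(s_h)=0$.
4. On acceptance, draw $j$ with probability proportional to $q_h^j(s_h,a_h)$. Append the menu $\mathcal M_h(V^j)$, the arm $(s_h,a_h)$ and the outcome $s_{h+1}$ to the transcript of trader $h$.
5. On rejection, draw $j$ proportionally to the trader's probability of passing on $\mathcal M_h(V^j)$, or arbitrarily if all these vanish. Append a pass on that menu.

**Theorem 1.** For every model class and all $T\le K$, Algorithm 1 satisfies
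$$\mathrm{Reg}(K)\le4H^2\frac KT\rho_T+10H^3T(\rho_K+2\eta K).$$
Consequently,
$$\mathsf R(H,K)\le4H^2\frac KT\,\mathsf B(T)+10H^3T\,\mathsf B(K).$$

**Corollary 1 (Composition law).** For every model class with finite $N(\cdot)$ and every $H\ge2$,
$$N(2\epsilon)\le N_H(\epsilon)\le N\Big(\frac{\epsilon}{20H^3\,N(\epsilon/8H^2)}\Big).$$

**Remark 2.** For a family of classes indexed by $d$, it follows that $N(\epsilon)\le\mathrm{poly}(d,1/\epsilon)$ if and only if $N_H(\epsilon)\le\mathrm{poly}(d,H,1/\epsilon)$. The composition arises because the environment carries out the traders' random choices. To keep these choices faithful for $T$ rounds, we estimate the transitions to accuracy about $1/T$. Algorithm 1 is a statistical reduction, and we do not claim that it is computationally efficient.

## 5 Reduction to Deterministic Bandit Algorithms

A deterministic learner allows more. We can choose its menu after seeing the state, so no transition estimate is needed.

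### 5.1 Value Function Construction by Auctions

Consider a finite set $\mathcal I$ of items and a cap $b$ that is a multiple of $\eta$. A *price list* is a vector $p\in\{0,\eta,\dots,b+\eta\}^{\mathcal I}$, and item $i$ is on sale if $p_i\le b$. A *buyer* is any function that maps a price list to an item on sale or to pass.

If the items have worths $\omega\in[0,b]^{\mathcal I}$, buying $i$ yields profit $\omega_i-p_i$ and passing yields zero. Let $\mathrm{loss}_\omega(p)$ be the best available profit minus the buyer's profit.

The auction starts at $p=0$ and repeatedly raises the price of the buyer's choice by $\eta$, until the buyer passes. Let $p^i$ be the last list at which $i$ was chosen, and let $v_i$ be its price there. If $i$ was never chosen, let $p^i$ be the final list and set $v_i=0$.

**Lemma 3.** The auction makes at most $|\mathcal I|(b/\eta+1)+1$ queries. For every $\omega\in[0,b]^{\mathcal I}$ and every item $i$,
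$$\max_j(\omega_j-v_j)_+-(\omega_i-v_i)\le\mathrm{loss}_\omega(p^i)+\eta.$$

The left side adds the largest underestimate of any item to the overestimate of item $i$. An analysis of optimism needs to control exactly these two errors, and one round of bandit regret pays for both.

### 5.2 Regret Guarantee

The *budgeted bandit problem* is Definition 2 with one change: the game also stops as soon as $\sum_tY_t^2\ge n$. Its minimax regret $\mathsf B(T,n)$ is at most $\mathsf B(T)$, and likewise for deterministic learners.

**Algorithm 2 (Auction reduction).** Let $1/\eta$ be an integer. Give each stage a deterministic bandit learner for $K$ rounds and budget $n=K/H$. Restart it whenever its budget is spent. In each episode:

1. Set $V_{H+1}=0$. For $h=H,\dots,1$, auction the pairs $(s,a)$ to learner $h$ with cap $H-h+1$, without updating it. At price $z$, the pair is the arm with experiment $x_h(s,a)$ and payoff $(r_h(s,a)+V_{h+1}(s')-z)/H$. Set $Q_h=v$ and $V_h(s)=\max_aQ_h(s,a)$.
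2. Execute the greedy policy for $Q$.
3. Give learner $h$ the menu of the list $p^{(s_h,a_h)}$. It either chooses $(s_h,a_h)$ and receives the outcome $s_{h+1}$, or passes.

**Theorem 2.** If the bandit learner has regret at most $\rho$ in the budgeted problem, Algorithm 2 satisfies
$$\mathrm{Reg}(K)\le4(1+\eta)H^2\rho+\eta HK.$$
Consequently, $\mathsf R^{\det}(H,K)\le4H^2\,\mathsf B^{\det}(K,K/H)$ and $N_H^{\det}(\epsilon)\le N^{\det}(\epsilon/4H^2)$.

**Remark 3.** With $S$ states and $A$ actions, an episode makes $O(SAH/\eta)$ calls to the bandit decision rule. Between episodes, only the $H$ learners and their budget counters are stored. One-pass storage is therefore preserved.

## 6 Lower Bounds

We first show that no RL algorithm avoids the composition.

**Theorem 3.** For all integers $D\ge m\ge5$ and every $\Delta\in(0,1]$, there is a finite model class with
$$\mathsf B(T)\lesssim\min\big\{\Delta T,\sqrt{\Delta mT\log D}\big\}+\frac{\min\{T,D\}}m\quad\text{for all }T,$$
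and
$$\mathsf R(3,K)\ge\Delta K/2\quad\text{for all }K\le D/8.$$

The class has two kinds of experiments. *Probes* are easy for a bandit learner, because a well-chosen random probe is informative with probability about $1/m$. *Routers* are easy because they are known in advance up to error $O(1/m)$. In the MDP, a router selects the probe, and its small error removes precisely the informative ones.

**Corollary 2.** Fix $\alpha\ge2$, and let $d\ge5$ and $\epsilon\le1/3$.

1. If $N(u)\le du^{-\alpha}$ for all $u\in(0,1]$, then $N_H(\epsilon)=O_{\alpha,H}(d^{\alpha+1}\epsilon^{-\alpha^2-\alpha})$.
2. Some class has $N(u)=O_\alpha(d\log(d/\epsilon)\,u^{-\alpha})$ for all $u\in(0,1]$, but $N_3(\epsilon)\ge\frac18d^{\alpha+1}(3\epsilon)^{-\alpha^2+\alpha}$.

**Remark 4.** Taking $\Delta=1$, $m=d$ and $D=d^3$ gives bandit regret $O(\sqrt{dT\log d})$ and linear RL regret for $d^3/8$ episodes. Taking $D=2^d$ instead, any fixed bandit accuracy costs $O(d^2)$ rounds as $d\to\infty$, while RL needs $2^d/8$ episodes.

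The next theorem extends the bandit embedding of Li et al. (2024) to every class and makes it match Theorem 2.

**Theorem 4.** For every model class and all $K\ge H\ge2$,
$$\mathsf R(H,K)\gtrsim\min\{HK,\,H^2\mathsf B(K,K/H)\}.$$
The same holds with $\det$ on both sides. Hence, with universal constants,
$$\mathsf R^{\det}(H,K)=\Theta\big(\min\{HK,\,H^2\mathsf B^{\det}(K,K/H)\}\big).$$

**Dependence on $H$.** For deterministic learners, regret $dH^{3/2}\sqrt K$ corresponds to bandit regret $d\sqrt n$ with budget $n=K/H$. The structure of the value functions plays no role. For some classes, however, the budget does not help.

**Corollary 3.** Let $\Theta=[M+1]$, and let each experiment $x\in[M]$ have outcomes $\pm1$, with logit $\log2$ if $x\ge\theta$ and $-\log2$ otherwise. If $H\ge2$ and $H^2\le K\le M^2$, then
$$H^2\sqrt K\lesssim\mathsf R(H,K)\le\mathsf R^{\det}(H,K)\lesssim H^2\sqrt{K\log(M+1)}.$$

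Thus the factor $H^2$ in the bound of Li et al. (2024) becomes optimal when the linear logit is replaced by a single threshold, although all transition probabilities of the nontrivial experiments lie in $[1/3,2/3]$.

## 7 Conclusion and Future Work

RL reduces to its bandit problem for every transition model. In general the bandit sample complexity must be composed with itself. For deterministic learners, a budgeted bandit problem determines the regret up to constants.

The worst-case power of $1/\epsilon$ remains open between $\alpha^2-\alpha$ and $\alpha^2+\alpha$. In particular, we do not know whether randomized $\sqrt T$ bandit regret always gives $\sqrt K$ RL regret. It would also be useful to find the analogue of Theorem 4 for a fixed initial state, or for a parameter shared across stages.

## References

- Ayoub, Jia, Szepesvári, Wang and Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
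- Azar, Osband and Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Baum. Toward a model of intelligence as an economy of agents. Machine Learning, 1999.
- Ben-David, Bie, Kamath and Lechner. Distribution learnability and robustness. NeurIPS, 2023.
- Boudart, Gaillard and Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, 2026.
- Chang, Kaushik, Weinberg, Griffiths and Levine. Decentralized reinforcement learning: global decision-making via local economic transactions. ICML, 2020.
- Chase and Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- Cheng, Tachet des Combes, Boots and Gordon. A reduction from reinforcement learning to no-regret online learning. AISTATS, 2020.
- Demange, Gale and Sotomayor. Multi-item auctions. Journal of Political Economy, 1986.
- Fan. Minimax theorems. PNAS, 1953.
- Foster and Hart. Forecast hedging and calibration. Journal of Political Economy, 2021.
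- Foster, Kakade, Qian and Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Helmbold, Littlestone and Long. Apple tasting. Information and Computation, 2000.
- Hwang and Oh. Model-based reinforcement learning with multinomial logistic function approximation. AAAI, 2023.
- Kash, Reyzin and Yu. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. ALT, 2024.
- Li, Littman and Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
- Li, Zhang, Zhao and Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. NeurIPS, 2024.
- Manne. Linear programming and sequential decisions. Management Science, 1960.
- Park, Kwon and Lee. Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv:2406.13633, 2024.
- Zhang, Ji and Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
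- Zhou, Gu and Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## A Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

Let $x$ be the executed experiment and $P=P_{\theta_h}(\cdot\mid x)$. Every arm of the estimator's menu runs $x$, and the menu and arm are drawn independently of the outcome. The recorded round is therefore a valid bandit round, with the rest of the system acting as the adversary.

The best mean in $\mathcal M(x,p)$ is $\mathrm{TV}(P,p)$, and the expected chosen mean is $\langle P-p,g(p)\rangle$. By (1) and convexity, the conditional expected gap is
$$\frac1{J'}\sum_j\Big(\mathrm{TV}(P,p^j)-\langle P-p^j,g(p^j)\rangle\Big)\ge\mathrm{TV}\big(P,\widehat P_{k,h}(\cdot\mid x)\big)-\eta.$$
Sum over $k$. ∎

### A.2 Proof of Lemma 2

A price above $2(H-h)+1$ has zero demand and cannot rise. Any other price rises by at most $\eta\le1$. This proves the bound on prices.

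Write $z^j=q^j-\sigma^j$, a vector indexed by $(h,s)$ with $h\in[H]$. By (2), $V^{J+1}\ge\eta\sum_jz^j$ coordinatewise. Hence $\bar q_h(s)\le\bar\sigma_h(s)+2H/(\eta J)$, where $\bar\sigma$ is the average supply.

Let $e_h=\sum_s(\bar q_h(s)-\hat\lambda_h(s))_+$. We have $\bar\sigma_1=\hat\lambda_1$. Also, $\bar\sigma_{h+1}-\hat\lambda_{h+1}$ is the image of $\bar q_h-\hat\lambda_h$ under the Markov kernel given by $\pi_h$ and $\widehat{\mathbb P}_h$, so its positive part has mass at most $e_h$. Induction gives $e_h\le2HS/(\eta J)\le\eta$.

Finally, $\|z^j\|_2^2\le2H$, and (2) gives
$$\|V^{j+1}\|_2^2\le\|V^j\|_2^2+2\eta\langle V^j,z^j\rangle+2\eta^2H.$$
Summing over $j$ and using $V^1=0$ proves the last claim. ∎

### A.3 Proof of Theorem 1

Condition on the start of episode $k$, including its layout. Define
$$\xi_h(s,a)=\mathrm{TV}\big(\mathbb P_h(\cdot\mid s,a),\widehat{\mathbb P}_h(\cdot\mid s,a)\big),\qquad\tau_k=\mathbb E^\pi\sum_h\xi_h(s_h,a_h),$$
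where the expectation uses the true transitions. Coupling the true and estimated trajectories step by step shows that the law of $s_h$ is within $\tau_k$ of $\hat\lambda_h$ in total variation. Lemma 1 gives
$$\mathbb E\sum_k(\tau_k+\eta)\le H(\rho_K+2\eta K).\tag{3}$$

An *ideal round* for trader $h$ draws $j$ uniformly and lets the trader choose from $\mathcal M_h(V^j)$. Let $\gamma_{k,h}\in[0,2]$ be its expected gap.

**Step 1: ideal gaps bound the regret.** Put $\delta^j_h=r_h+\mathbb P_hV^j_{h+1}-V_h^j$. A pair missing from the menu has $\delta^j_h<0$. The best mean in the menu is therefore $\max_{s,a}\delta_h^j(s,a)_+/(2H)$. Telescoping along an optimal policy gives
$$V_1^*(s_1)-V^j_1(s_1)\le\sum_h\max_{s,a}\delta^j_h(s,a)_+.$$
By the definition of supply and the bound $V^j\in[0,2H]$,
$$\sum_h\langle q_h^j,\delta^j_h\rangle\le\sum_h\langle q^j_h,r_h+2H\xi_h\rangle-V^j_1(s_1)-\langle V^j,z^j\rangle.$$
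Combine these inequalities, average over $j$ and apply Lemma 2:
$$V_1^*(s_1)\le2H\sum_h\gamma_{k,h}+\sum_h\langle\bar q_h,r_h+2H\xi_h\rangle+\eta H.$$

For any function $f$ with values in $[0,1]$, Lemma 2 also gives $\langle\bar q_h,f\rangle\le\mathbb E^\pi f(s_h,a_h)+\tau_k+\eta$. Applying this to $r_h$ and $\xi_h$ yields
$$V_1^*(s_1)-V_1^\pi(s_1)\le2H\sum_h\gamma_{k,h}+6H^2(\tau_k+\eta).\tag{4}$$

**Step 2: recorded rounds are nearly ideal.** Suppose $s_h$ had law $\hat\lambda_h$. For $\bar q_h(s)>0$, the algorithm would record index $j$ and arm $(s,a)$ with probability
$$\min\Big\{1,\frac{\hat\lambda_h(s)}{\bar q_h(s)}\Big\}\,\frac{q^j_h(s,a)}J.$$
These probabilities fall short of the ideal ones by $e_h\le\eta$ in total. Each recorded pass would have at least its ideal probability. Under the true law of $s_h$, the recorded pair (index, arm) is therefore within $\tau_k+\eta$ of the ideal pair in total variation.

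**Step 3: coupling with a bandit game.** Fix $h$ and one block of at most $T$ episodes between restarts. Condition on the history before the block. In each episode, maximally couple the ideal pair with the recorded pair. The recorded pair can be generated before $s_{h+1}$, because its rule does not use $s_{h+1}$.

Consider the following bandit adversary, which privately simulates the RL system. It draws $j$ uniformly and presents $\mathcal M_h(V^j)$. After the trader chooses, it samples the recorded pair and the trajectory up to $(s_h,a_h)$ from their conditional law under the coupling. If the two pairs agree, it completes the episode, using the trader's outcome as $s_{h+1}$ unless the arm was pass. If they disagree, it presents only pass for the rest of the block.

This adversary is valid, and the two transcripts coincide until the first disagreement. Hence
$$\mathbb E\sum_{k\in\text{block}}\mathbf 1\{\text{no disagreement before }k\}\,\gamma_{k,h}\le\rho_T.$$
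By Step 2, a disagreement occurs with probability at most $\mathbb E\sum_{k\in\text{block}}(\tau_k+\eta)$. It adds at most $2T$ to the sum of the $\gamma_{k,h}$. There are at most $2K/T$ blocks, so
$$\mathbb E\sum_k\gamma_{k,h}\le\frac{2K}T\rho_T+2T\,\mathbb E\sum_k(\tau_k+\eta).$$

Substituting this and (3) into (4) proves the first claim. For the second, take nearly minimax bandit learners and let $\eta\to0$. ∎

### A.4 Proof of Corollary 1

Take $T=N(\epsilon/8H^2)$ and $K=N(\epsilon/(20H^3T))$. Since $N$ is nonincreasing, $T\le K$. Each term of the minimax bound in Theorem 1 is then at most $\epsilon K/2$. The lower bound was noted in Section 3. ∎

## B Omitted Proofs for Section 5

### B.1 Proof of Lemma 3

Each item is chosen at most $b/\eta+1$ times, which bounds the number of queries.

Every queried list satisfies $p_j\le v_j+\eta$ for all $j$. If $j$ is not on sale in such a list, then $v_j=b\ge\omega_j$. Since passing is allowed, the best available profit is at least $\max_j(\omega_j-v_j)_+-\eta$.

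At $p^i$, the buyer either earns $\omega_i-v_i$, or passes and $v_i=0$. In both cases its profit is at most $\omega_i-v_i$. ∎

### B.2 Proof of Theorem 2

Fix an episode. Let $\delta_h=r_h+\mathbb P_hV_{h+1}-Q_h$ and $m_h=\max_{s,a}\delta_h(s,a)_+$. Let $\gamma_h$ be the gap of the round given to learner $h$. This is a valid bandit round, since its menu is determined before $s_{h+1}$ is drawn. Lemma 3, with worths $r_h+\mathbb P_hV_{h+1}\in[0,H-h+1]$, gives
$$m_h-\delta_h(s_h,a_h)\le H\gamma_h+\eta.\tag{5}$$

Backward induction gives $V_1^*\le V_1+\sum_hm_h$. Telescoping along the greedy policy gives $V_1^\pi=V_1+\mathbb E\sum_h\delta_h(s_h,a_h)$. Writing $G$ for the expected sum of all gaps over all episodes and stages, we obtain
$$\mathrm{Reg}(K)\le HG+\eta HK.\tag{6}$$

Next we bound the budget spent. Let $Z_h=\sum_{j<h}r_j(s_j,a_j)+V_h(s_h)\in[0,H]$. The payoff $Y_h$ of learner $h$ is either $(Z_{h+1}-Z_h)/H$ or zero. Moreover,
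$$\sum_h(Z_{h+1}-Z_h)^2=Z_{H+1}^2-Z_1^2-2\sum_hZ_h(Z_{h+1}-Z_h).$$
The conditional mean of $Z_{h+1}-Z_h$ is $\delta_h(s_h,a_h)$, which is at least $-H\gamma_h-\eta$ by (5). Taking expectations and summing over episodes gives
$$\mathbb E\sum_{k,h}Y_{k,h}^2\le(1+2\eta)K+2G.$$

At most $H+\sum_{k,h}Y_{k,h}^2/n$ runs of the bandit learner are started. Conditionally on its start, each has regret at most $\rho$. Since $n=K/H$,
$$G\le2(1+\eta)H\rho+2\rho G/n.$$
If $\rho\le n/4$, then $G\le4(1+\eta)H\rho$, and (6) proves the claim. Otherwise $\mathrm{Reg}(K)\le HK\le4H^2\rho$. The minimax statements follow by letting $\eta\to0$. ∎

## C Omitted Proofs for Section 6

### C.1 Useful Lemmas

**Lemma 4.** Let $D\ge m\ge5$, $\nu=1000D^3$ and $m_0=\lceil32m\log\nu\rceil$. There are sets $A_1,\dots,A_\nu\subseteq[\nu]$ with the following properties.

1. $|A_b|\ge\nu/(2m)$ and $|A_b\cap A_c|\le2\nu/m^2$ for all $b\ne c$.
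2. For every $X\subseteq[\nu]$ with $|X|\ge m_0$, fewer than $m_0$ indices $c$ satisfy $|A_c\cap X|<|X|/(2m)$.

*Proof.* Put each point in each set independently with probability $1/m$. By Chernoff bounds, property 1 fails with probability at most $\nu e^{-\nu/(8m)}+\nu^2e^{-\nu/(3m^2)}<1/2$.

For a fixed $X$ of size $t\ge m_0$ and $m_0$ fixed indices, all the intersections are small with probability at most $e^{-tm_0/(8m)}\le\nu^{-4t}$. There are at most $\nu^{2t}$ such choices. So property 2 fails with probability at most $\sum_{t\ge1}\nu^{-2t}<1/2$. ∎

**Lemma 5 (minimax theorem; Fan, 1953).** Let $\{F_i\}$ be continuous convex functions on a compact convex set $\mathcal U$. If $\sup_iF_i(u)>\rho$ for every $u\in\mathcal U$, then some finite convex combination of the $F_i$ exceeds $\rho$ on all of $\mathcal U$.

### C.2 Proof of Theorem 3

**The class.** Take the sets of Lemma 4. Let $\Theta=[\nu]^D$ and write $\theta=(c_1,\dots,c_D)$. An experiment *reveals* if its outcome is $\theta$ itself.

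- For $k\in[D]$ and $b\in[\nu]$, the experiment $\mathrm{router}(k,b)$ reveals with probability $1/D$. Otherwise it returns a uniform point of $A_b\setminus A_{c_k}$ if $b\ne c_k$, and a uniform point of $A_b$ if $b=c_k$.
- For $k\in[D]$, $v\in[\nu]^{k-1}$ and $j\in[\nu]$, the experiment $\mathrm{probe}(v,j)$ is *active* if $v\ne(c_1,\dots,c_{k-1})$ or $j\in A_{c_k}$. An active probe reveals with probability $\Delta$. In all other cases the outcome is a blank symbol.

The routers are well defined because $|A_b\cap A_c|/|A_b|\le4/m<1$ for $b\ne c$.

**RL is hard.** Draw $\theta$ uniformly and use it at every stage. In episode $k$, action $b\in[\nu]$ runs $\mathrm{router}(k,b)$. An outcome $j\in[\nu]$ leads to a state whose only action runs $\mathrm{probe}((c_1,\dots,c_{k-1}),j)$. The third stage pays $1$ if this probe revealed. All other rewards are zero, and all other experiments are trivial.

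Action $c_k$ has value $(1-1/D)\Delta\ge4\Delta/5$. Every other action has value zero, since its router avoids $A_{c_k}$.

Let $E_k$ be the event that, before episode $k$, no router revealed and no optimal action was chosen. This event, and everything the learner sees on it before acting in episode $k$, are generated without using $c_k$. Therefore $\Pr(E_k,\ b_k=c_k)\le1/\nu$, where $b_k$ is the chosen action. A union bound over the first exceptional episode gives
$$\Pr(b_k=c_k)\le k/\nu+k/D\le1/4\quad\text{for }k\le D/8.$$
The regret is thus at least $\frac34\cdot\frac45\Delta K\ge\Delta K/2$.

**Finding an active probe.** We claim that every nonempty set of probes carries a distribution, independent of $\theta$, that gives mass at least $1/(2m_0)$ to the active probes whenever there is one.

Let $v$ be a longest first argument in the set, and let $X$ collect the $j$ for which $\mathrm{probe}(v,j)$ is in the set. If $v$ is a true prefix of $\theta$, it determines the status of every probe in the set with a different first argument. Build a set $Z$ of at most $m_0$ probes as follows.

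- If one of those other probes would be active, include one such probe.
- If $|X|<m_0$, include $\mathrm{probe}(v,j)$ for all $j\in X$.
- If $|X|\ge m_0$, then for each $c$ with $0<|A_c\cap X|<|X|/(2m)$, include one $\mathrm{probe}(v,j)$ with $j\in A_c\cap X$.

Mix equally the uniform distributions on $Z$ and on $\{\mathrm{probe}(v,j):j\in X\}$. If $Z$ is empty, use only the second.

If $v$ is not a true prefix, every probe in the second component is active. If $v$ is a true prefix and some probe is active, then either $Z$ contains an active probe or at least a $1/(2m)$ fraction of the second component is active. The claim follows.

**The bandit problem is easy.** After a revelation, play optimally. Before it, compute *nominal* means by treating $\mathrm{router}(k,b)$ as uniform on $A_b$ and every probe as blank. The nominal mean has error at most $10/m$ for a router, at most $2\Delta$ for an active probe, and zero otherwise.

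Define the index of an arm as its nominal mean, plus $10/m$ if it is a router. Let $u$ be the largest index. Call a probe arm a *contender* if its index is at least $u-2\Delta$. If there are contenders, then with probability $\gamma$ play one according to the distribution in the claim. Otherwise play an arm of largest index.

Let $F$ be the event that some contender is active. The best true mean is at most $u+2\Delta\mathbf 1_F$. Every contender has mean at least $u-4\Delta$. An arm of largest index has mean at least $u-20/m$ if it is a router, and at least $u-2\Delta\mathbf 1_F$ otherwise. The conditional expected gap is therefore at most
$$4\gamma\Delta+4\Delta\mathbf 1_F+\frac{20}m\Pr(\text{a router is played}).$$

A round in which $F$ holds reveals with probability at least $\gamma\Delta/(2m_0)$. A router reveals with probability $1/D$. Counting both kinds of rounds up to the first revelation gives
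$$\mathsf B(T)\le4\gamma\Delta T+\min\{4\Delta T,\,8m_0/\gamma\}+20\min\{T,D\}/m.$$
Choose $\gamma=\min\{1,\sqrt{m_0/(\Delta T)}\}$ and use $m_0\lesssim m\log D$. ∎

### C.3 Proof of Corollary 2

Part 1 follows by substitution in Corollary 1.

For part 2, apply Theorem 3 with $\Delta=3\epsilon$, $m=\lceil d\Delta^{1-\alpha}\rceil$ and $D=\lceil dm^\alpha\rceil$. Bounding each minimum by a weighted geometric mean gives
$$\mathsf B(T)\lesssim\Big((\Delta^{\alpha-1}m\log D)^{1/\alpha}+\frac{D^{1/\alpha}}m\Big)T^{1-1/\alpha}\lesssim(d\log D)^{1/\alpha}T^{1-1/\alpha}.$$
This is the stated bound on $N$. Since $\Delta/2>\epsilon$, we also have $N_3(\epsilon)>D/8\ge d^{\alpha+1}\Delta^{-\alpha^2+\alpha}/8$. ∎

### C.4 Proof of Theorem 4

Let $L=\lfloor H/2\rfloor$ and $n=K/H\ge1$. Fix $\rho>0$ below the relevant minimax bandit regret. We run $L$ independent budgeted games, with game $h$ placed at stage $h$. A *sweep* plays one round of each unfinished game. There are at most $K$ sweeps, and the total squared payoff is at most $L(n+1)\le K$.

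States record the history within the episode. The first $L$ stages determine a score $W\in[-w,w]$, where $w$ is a constant. Each remaining stage pays $(1+W/w)/2$. The regret is then at least $H/(4w)$ times the regret measured in score.

Take an RL learner with worst-case regret $R$ and restart it every $K$ episodes. In each case below we construct an adversary that uses a random number $Z$ of episodes, and a quantity $G\ge L\rho$, such that
$$\text{total regret}\gtrsim HG,\qquad\mathbb EZ\le2K+4G.\tag{7}$$
Each started block has conditional regret at most $R$, so the total regret is at most $R(1+\mathbb EZ/K)$. Then (7) gives $R\gtrsim H\min\{K,G\}$, which proves the lower bound. The upper bound in the theorem is Theorem 2.

**Randomized learners.** Describe a bandit learner by the probability that it makes the choices in each finite transcript, given the menus and outcomes. These descriptions form a compact convex set in the product topology. For a fixed parameter and deterministic adversary, only finitely many transcripts can occur, so the regret is affine and continuous. Lemma 5 gives a finitely supported prior on such pairs under which every learner has regret at least $\rho$.

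Draw the $L$ games independently from this prior. The *information* of a game is its transcript and current menu. Likelihoods factor, so the games remain independent given all their information. For each current menu, let $c$ be the posterior expectation of its best mean.

An episode visits, in order, the games not yet played in the current sweep. The actions at stage $h$ are the arms of game $h$, and a payoff $Y$ adds $X=Y-c$ to the score. Once the score leaves $[-1,1]$, the remaining games wait for the next episode. Thus $w=3$.

For each played arm, let $g\in[0,2]$ be its posterior expected gap, so that $X$ has conditional mean $-g$. Put $G=\mathbb E\sum g$. For any one game, the rest of the system is a bandit learner, so $G\ge L\rho$.

The learner's expected total score is $-G$. Now consider the policy that plays the truly best arm at each stage. Given the information at the start of an episode, its increments are independent with mean zero, so its stopped score has mean zero. The total regret is therefore at least $HG/12$.

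Every episode either finishes a sweep or has $W^2>1$. Conditionally, $\mathbb EX^2=\mathrm{Var}(Y)+g^2\le\mathbb EY^2+2g$. The score before each increment lies in $[-1,1]$, so the increment raises the expected squared score by at most $\mathbb EY^2+4g$. Hence $\mathbb EZ\le2K+4G$, and (7) holds.

**Deterministic learners.** We first construct a hard process. A *script* maps past outcomes to a menu and a marked arm $I$. The marked arm is played, and the process stops by the rule of the budgeted problem. An *index rule* sees the transcript and the current menu, but not the current mark. It assigns a number $u_j\in[0,2]$ to each arm. With $\mu_j$ denoting the true means, it suffers
$$\max_j(\mu_j-u_j)-(\mu_I-u_I).$$

Playing an arm of largest index defines a deterministic bandit learner. Together with a deterministic adversary it generates a script, on which the displayed loss is at least the gap. So every index rule has expected total loss above $\rho$ for some parameter and script. This loss is convex and continuous on the compact set of index rules. Lemma 5 gives a finitely supported prior under which every index rule has loss at least $\rho$.

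The law of this process does not depend on the index rule, so we may minimize separately at each value of the information. Linear programming duality for the transportation problem gives, with conditional expectations,
$$\min_u\mathbb E\Big[\max_j(\mu_j-u_j)+u_I\Big]=\max_J\mathbb E\mu_J.$$
Here $u$ ranges over all real vectors, and $J$ ranges over random arms, coupled with $\theta$, that have the same conditional law as $I$. The minimum is attained with all $u_j\in[0,2]$. Indeed, shifting $u$ so that its smallest entry is zero and then truncating at $2$ does not increase the objective.

Fix an optimal $J$, and define conditionally on the information
$$c=\mathbb E\mu_J,\qquad g=\mathbb E[\mu_J-\mu_I]\in[0,2],\qquad X=Y-c,\qquad e=\mathbb EX^2+g.$$
The expected sum of $g$ over the process is at least $\rho$. Also $\mathbb EX=-g$ and $e\le\min\{6,\mathbb EY^2+3g\}$.

Run $L$ independent copies and put $G=\mathbb E\sum g\ge L\rho$. Split each sweep greedily into groups with $\sum e\le12$, so that every group but the last has $\sum e>6$. Use one episode per group. Then $\mathbb EZ\le K+(K+3G)/6$.

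An *item* is a tuple $\mathbf i$ containing one arm from each game in the group. Running it means playing these arms in order and summing their centered payoffs $Y-c$, stopping once the sum leaves $[-17,17]$. The final sum $\Sigma$ lies in $[-19,19]$. Give the item worth $\omega(\mathbf i)=19+\mathbb E_\theta\Sigma\in[0,38]$.

A price list $p$ with cap $38$ defines a layout. Its only decision is the first action: pass for score zero, or run an item on sale for score $19+\Sigma-p_{\mathbf i}$. Thus $w=38$, and the deterministic RL learner is a buyer.

Run the auction on this buyer and present the list $p^{\mathbf I}$, where $\mathbf I$ is the tuple of marked arms. The learner runs $\mathbf I$ or passes. The adversary samples any outcomes that the episode does not generate, so the copies keep their original law. With $\mathbf J$ the tuple of the arms $J$, drawn independently across copies, Lemma 3 bounds the regret in score from below by
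$$\big(\omega(\mathbf J)-v_{\mathbf J}\big)-\big(\omega(\mathbf I)-v_{\mathbf I}\big)-\eta.$$

Condition on the information of all copies. It determines the learner's history and hence $v$. The tuples $\mathbf I$ and $\mathbf J$ have the same conditional law, so the terms in $v$ cancel in expectation.

Under $\mathbf J$, the increments are independent with mean zero, so $\mathbb E\omega(\mathbf J)=19$. Under $\mathbf I$, they are independent, with total variance at most $12$ and total absolute mean at most $12$. By Kolmogorov's inequality, all partial sums stay in $[-17,17]$ with probability at least $1-12/25>1/2$. Whether an increment is included depends only on earlier increments, so $\mathbb E\omega(\mathbf I)\le19-\frac12\sum g$.

The total regret in score is therefore at least $G/2-\eta KL$. Choosing $\eta\le\rho/(4K)$ proves (7). ∎

### C.5 Proof of Corollary 3

Here $P_\theta(1\mid x)$ equals $2/3$ if $x\ge\theta$ and $1/3$ otherwise.

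**Lower bound.** Let $m=\lfloor\sqrt K\rfloor\le\min\{M,K/H\}$. Use $m$ phases of $m$ rounds. In phase $j$, offer pass and the arm with experiment $j$ and payoff $f(y)=y$. Let $Z$ count the plays of such arms under $\theta=M+1$.

If $\mathbb EZ\ge m/4$, the regret is at least $m/12$. Otherwise, note that the budget is not reached when $Z<m$, so at least $m-Z$ phases are completed using only pass. Some phase $j$ is then completed in this way with probability at least $3/4$. This event has the same probability under $\theta=j$, where it costs $m/3$. Hence $\mathsf B(K,K/H)\ge m/12$, and Theorem 4 applies.

**Upper bound.** Let $\gamma=\sqrt{\log(M+1)/K}$. We may assume $\gamma\le1/2$, since the bound is trivial otherwise. Maintain a distribution $w$ on $\Theta$, initially uniform, and set
$$\mathcal C=\{\theta:w(\{1,\dots,\theta\})\ge\gamma,\ w(\{\theta,\dots,M+1\})\ge\gamma\}.$$
This set is nonempty, and its complement has mass at most $2\gamma$. Play an arm whose largest mean over $\theta\in\mathcal C$ is greatest. After observing $(x,y)$, update
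$$w(\theta)\ \propto\ w(\theta)\,\big(1+\gamma\mathbf 1\{\theta\notin\mathcal C\}\big)\sqrt{P_\theta(y\mid x)}.$$

Call a round *bad* if the true parameter $\theta^*$ is outside $\mathcal C$, or if two members of $\mathcal C$ disagree at $x$. Every other round has gap zero.

If two members disagree, the parameters that disagree with $\theta^*$ at $x$ have mass at least $\gamma$. For each of them,
$$\mathbb E\sqrt{P_\theta(y\mid x)/P_{\theta^*}(y\mid x)}=2\sqrt2/3<17/18.$$
By Jensen's inequality, the conditional expected increase of $\log w(\theta^*)$ is at least
$$\frac\gamma2\mathbf 1\{\theta^*\notin\mathcal C\}+\frac\gamma{18}\mathbf 1\{\text{disagreement}\}-2\gamma^2.$$

The total increase is at most $\log(M+1)$. The expected number of bad rounds is therefore at most $18(\log(M+1)/\gamma+2\gamma K)$. Hence $\mathsf B^{\det}(K)\lesssim\sqrt{K\log(M+1)}$, and Theorem 2 completes the proof. ∎
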